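# Model Averaging That Dominates Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the combination of $M$ fixed models in least squares regression with Gaussian noise. Averaging is preferred to selection because its worst case regret is $O(\ln M/n)$ rather than $O(\sqrt{\ln M/n})$. This comparison leaves open whether the better worst case must be paid for at other targets. We show that it need not be. For every dictionary we construct an estimator that has the optimal expected regret $O(\sigma^2\ln M/n)$ and whose risk is strictly smaller than that of model selection at every target. The result is tight in three ways. No estimator with a fast regret rate improves on selection everywhere by a constant factor. Negative weights are necessary. Finally, the fast rate cannot also hold in deviation: every deviation optimal procedure is worse than selection at some target, by an exponentially large factor.

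## 1 Introduction

We work in the stacking setting of Dai and Zhang [8]. Distinct models $f_1,\dots,f_M\in\mathbb R^n$, $M\ge2$, are given in advance, and we observe
$$y=g+\xi,\qquad \xi\sim N(0,\sigma^2I_n).$$
The variance is known, and the mean $g\in\mathbb R^n$ is arbitrary. Let $f_*$ be a model nearest to $g$. The regret of an estimator $\hat f$ is
$$R(\hat f)=\frac1n\|\hat f-g\|^2-\frac1n\|f_*-g\|^2 .$$
Model selection returns $\hat f_{MS}=f_{\hat k}$, where $\hat k$ is the smallest index minimizing $\|f_k-y\|$.

For bounded models the worst case regret of selection is of order $\sqrt{\ln M/n}$. Exponential weighted model averaging (EWMA) has expected regret at most $4\sigma^2\ln M/n$ [11, 9], and this rate is optimal [13]. The star algorithm [2], greedy model averaging (GMA) [8] and $Q$-aggregation [7] attain the same rate with high probability. These results are the usual grounds for saying that averaging is superior to selection.

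They compare suprema, however, and a user faces a single target. When one model is clearly the best, the regret of selection is exponentially small, and averaging can do worse. The natural question is whether some optimal averaging procedure is better than selection *at every $g$*.

Several lines of work come close to this question. Admissible estimators are generalized Bayes and hence smooth [5], so selection is inadmissible. That argument gives neither an estimator nor a regret bound. Explicit improvements are known for pretest estimators [14] and for selection among nested linear models [6]. They use Stein shrinkage on subspaces of sufficient dimension, which a fixed dictionary need not provide. On the aggregation side, local bounds replace $\ln M$ by a quantity that depends on the target [12]. Most recently, $Q$-aggregation was shown in random design to combine the minimax rate with an exponential rate for each fixed distribution [10]. Such bounds do not compare with the actual risk of selection. In our setting, Theorem 4 shows that they cannot be improved to do so, even up to a constant factor.

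This paper answers the question affirmatively for every dictionary, with no assumption on dimension, boundedness or separation. To our knowledge this was not known even for $M=2$.

## 2 Dominating Model Averaging

Let $d_{jk}=\|f_j-f_k\|$. Let $D$ be the set of unit vectors $(f_k-f_j)/d_{jk}$ with $j\neq k$, and define the seminorm
$$\|v\|_D=\max_{e\in D}\langle e,v\rangle .$$
Our starting point is that projecting an estimator onto a convex confidence region does no harm when the region covers the truth. Alquier [1] used this principle for the Lasso. Applied to model selection, it already gives an optimal aggregate.

**Proposition 1.** *Let $\tilde f$ be the projection of $\hat f_{MS}$ onto $\{f:\|y-f\|_D\le\sigma\sqrt{2\ln(M^2/\delta)}\}$. With probability at least $1-\delta$,*
$$R(\tilde f)\le\min\left\{R(\hat f_{MS}),\ \frac{24\sigma^2}{n}\ln\frac{M^2}{\delta}\right\}.$$

This does not give a comparison of risks, since the exceptional event can cost far more than the entire risk of selection. Algorithm 1 therefore makes a substantial move towards the projection only when $y$ is unusually far from the selected model. Two further corrections deal with the consequences.

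From here on, divide all vectors by $\sigma$, so that the noise level is 1. Let $B$ be a large absolute constant, and put
$$\lambda=\sqrt{2\ln(100M^2)},\quad K=\{v:\|v\|_D\le\lambda\},\quad \nu_0=B\lambda,\quad \kappa=10^{-5},\quad r(\nu)=e^{-\kappa\nu^2}.$$
The algorithm uses the following objects.

**Radii.** The isolation of model $k$ is measured by
$$\nu_k=\min\{\nu\ge\nu_0:\ r(\nu)\le d_{jk}\le\nu\text{ for some }j\}.$$
The lower limit $r(\nu)$ makes this definition ignore near copies of $f_k$.

**Cuts.** A cut $(e,c)$, with $e\in D$, splits the dictionary into nonempty sets $F^+=\{f_j:\langle f_j,e\rangle\ge c\}$ and $F^-=\{f_j:\langle f_j,e\rangle<c\}$. Along any line in direction $e$, the function $\mathrm{dist}^2(\cdot,F^-)-\mathrm{dist}^2(\cdot,F^+)$ increases with slope bounded away from zero. So there is a unique decomposition
$$y=y^\circ+xe$$
with $y^\circ$ equidistant from $F^+$ and $F^-$. The selected model is in $F^+$ if $x>0$ and in $F^-$ if $x<0$. The point $y^\circ$ depends only on the line. Given $y^\circ$, we have $x\sim N(t,1)$ with $t=\langle g-y^\circ,e\rangle$.

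**Critical pairs.** A pair $\pi=\{j,k\}$ with $d=d_{jk}$ is critical if $d>2\nu_0$ and $\min(\nu_j,\nu_k)\ge0.9d$. Two pairs match if their endpoints can be paired within distance 1. We retain a maximal family of critical pairs, no two of which match. A retained pair has midpoint $m$, direction $e=(f_k-f_j)/d$ and cut $(e,\langle m,e\rangle)$. In the coordinates of this cut, set
$$W_\pi=\{y:\|y^\circ-m\|_D\le d/10,\ |x|\le d/25\},\qquad W_\pi^0=W_\pi\cap\{|x|\le0.01\}.$$

**A profile.** For $a>1$ and $T=\frac12\ln a$, let $u_a(x)=a\,\mathrm{sgn}(x)\,e^{x^2/2}\,V(a|x|)$, where
$$V(z)=\frac{2}{1+e^z}\,1\{z\le T\}-2e^{-z}\,1\{2T\le z\le3T\}.$$
The first term is EWMA for two models. The second is a small overshoot. A local perturbation that changes sign was used in a similar spirit by Shao and Strawderman [15] to improve the positive-part James–Stein estimator.

> **Algorithm 1: Dominating Model Averaging (DMA)**
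>
> **Stage 1.** Let $\beta_i=r(\nu_i)/(2M\nu_i)$ and $\tau_i=\beta_i/(10^6\nu_i^2)$. Consider every triple $(i,e,c)$ in which $e\in D$ and $c$ is the midpoint of two consecutive values in $\{\langle f_j,e\rangle\}_j$ that differ by at least $2\beta_i$. In the coordinates of the cut $(e,c)$, let
> $$b_{i,e,c}=-\beta_i\,\mathrm{sgn}(x)\,1\{|x|\le\tau_i,\ \|y^\circ-f_i\|_D\le3\nu_i\}\,e .$$
> Set $\hat f^{(1)}=\hat f_{MS}+M^{-4}\sum b_{i,e,c}$.
>
> **Stage 2.** If $y\in W^0_\pi$ for a retained pair $\pi$, output $\hat f_{DMA}=\hat f^{(1)}-u_{d/2}(x)\,e$.
>
> **Stage 3.** Otherwise let $h=(y-\hat f^{(1)})-\mathrm{Proj}_K(y-\hat f^{(1)})$. Call $y$ *open* if $\|h\|\ge0.501\,\nu_{\hat k}$, and *closed* if not. Output $\hat f_{DMA}=\hat f^{(1)}+\varepsilon h$, where $\varepsilon=10^{-4}$ if $y$ is open and $\varepsilon=\exp(-0.1252\,\nu_{\hat k}^2)$ if $y$ is closed.

The sets $W_\pi$ are disjoint (Proposition 5), so Stage 2 is well defined. Every correction lies in the span of $D$. The output is therefore a combination of the models with weights that sum to one but may be negative. Computing it takes one convex quadratic program and polynomially many other operations.

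**Theorem 1.** *There are absolute constants $B$ and $C$ such that for every $n$, $\sigma$, every dictionary and every $g\in\mathbb R^n$,*
$$\mathbb E\|\hat f_{DMA}-g\|^2<\mathbb E\|\hat f_{MS}-g\|^2\qquad\text{and}\qquad \mathbb E\,R(\hat f_{DMA})\le C\,\frac{\sigma^2\ln M}{n}.$$

The stages have separate roles. Stage 3 removes the regret of selection except near the midpoints of critical pairs. Stage 2 removes it there. Stage 1 earns a small gain from the discontinuities of selection, which pays for the rare mistakes of Stage 3.

The next three results show that Theorem 1 cannot be strengthened in the natural directions. In all three, $M=2$ and $a=\|f_1-f_2\|/(2\sigma)$. For two fixed regression functions $a$ grows like $\sqrt n$, and the worst case expected regret of selection is of order $\sigma^2a/n$.

First, the factor 1 in the comparison with selection is the smallest one compatible with any faster rate.

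**Theorem 2.** *If $\sup_g\mathbb ER(\hat f)=o(\sigma^2a/n)$ as $a\to\infty$, then*
$$\liminf_{a\to\infty}\ \max_{g\in\{f_1,f_2\}}\frac{\mathbb E\|\hat f-g\|^2}{\mathbb E\|\hat f_{MS}-g\|^2}\ge1 .$$

Second, the customary restriction to nonnegative weights rules out domination.

**Theorem 3.** *Suppose $\hat f$ takes values in the segment $[f_1,f_2]$ and is not almost everywhere equal to $\hat f_{MS}$. Then its risk exceeds that of $\hat f_{MS}$ at some $g$.*

Third, optimality in deviation has an unavoidable price. Write $\phi$ for the standard normal density and $Q$ for its upper tail.

**Theorem 4.** *Let $0<\delta<1/2$, $z=Q^{-1}(\delta)$ and $a\ge z$. Suppose that for every $g$, $R(\hat f)\le\sigma^2az/(2n)$ with probability at least $1-\delta$. Then at $g=f_1$,*
$$\mathbb E\|\hat f-g\|^2\ \ge\ \Big(\frac z{4a}\Big)^2e^{az/4}\ \mathbb E\|\hat f_{MS}-g\|^2 .$$

Thus any procedure whose regret is $o(1/\sqrt n)$ with probability $3/4$ loses a factor $e^{c\sqrt n}$ against selection when one of the two models is correct. This applies to the star algorithm, GMA, $Q$-aggregation and the estimator of Proposition 1.

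## 3 Illustration of the Theorems

Take $\sigma=1$ and the two models $\pm a$ on the real line. At $g=a$ the risk of selection is $4a^2Q(a)\sim4a\phi(a)$. The substitution $z=ay$ shows that for $\theta\ge 1/2$ the risk of $a\tanh(\theta ay)$ is asymptotic to
$$a\phi(a)\int_{\mathbb R}(1-\tanh\theta z)^2e^z\,dz .$$
The integral equals $\pi$ for the posterior mean ($\theta=1$) and $4$ for EWMA ($\theta=1/2$). Together with the theorems, this gives Table 1.

*Table 1: Two models, as $a\to\infty$.*

| Method | Risk at a model, relative to selection | Worst case $n\,\mathbb ER$ | Dominates selection |
|---|---|---|---|
| Selection | $1$ | order $a$ | – |
| Posterior mean | $\to\pi/4$ | not $o(a)$ | no |
| EWMA | $\to1$ | $O(1)$ | no |
| GMA, $Q$-aggregation | $\ge e^{ca}$ | $O(1)$ | no |
| DMA | $<1$ | $O(1)$ | yes |

The smoothing needed for a fast rate uses up, to first order, exactly the advantage that the posterior mean has over selection. This is why critical pairs need a precisely chosen profile, while cruder estimates suffice elsewhere.

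## 4 Conclusion

For every dictionary, the optimal expected regret can be attained while improving on model selection at every target. This fails if one also asks for nonnegative weights, for a fast rate in deviation, or for a constant factor of improvement.

The constants in Theorem 1 are very large and we have not tried to reduce them, so Proposition 1 is the version closer to practice. Extensions to nonuniform priors, to selection among linear subspaces and to random design remain open.

## A Proofs

We take $\sigma=1$, drop the factor $1/n$, and write $L(f)=\|f-g\|^2$, $s=\hat f_{MS}$ and $\rho_k=\|g-f_k\|_D$. All inequalities are asserted for $B$ sufficiently large. The notation $o(1)$ refers to $B\to\infty$, uniformly in everything else. For $\nu\ge\nu_0$ we have $\lambda=o(\nu)$, and every fixed monomial in $M$ and $\nu$ is $e^{o(\nu^2)}$.

Let $Z=\mathrm{dist}(\xi,K)$, so that $\|\xi\|_D\le\lambda+Z$. A union bound gives $P(\xi\in K)\ge0.99$. By the Gaussian isoperimetric inequality [4], the distance from $\xi$ to a set of measure at least $1/2$ satisfies
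$$P(Z\ge z)\le e^{-z^2/2}\qquad(z>0).\tag{1}$$
In particular $\mathbb EZ^2\le2$. This way of controlling the noise follows [3].

We also use two facts about a model $f_l$ nearest to a point $w$. Comparing $f_l$ with any $f_i$ gives
$$d_{il}\le2\|w-f_i\|_D.\tag{2}$$
Next let $m$ be the midpoint of $f_j$ and $f_k$, let $d=d_{jk}$, and suppose $\|w-m\|_D\le\varrho d$. The quantity $2\|w-f_l\|^2-\|w-f_j\|^2-\|w-f_k\|^2$ is nonpositive and equals $d_{lj}^2+d_{lk}^2-d^2-2\langle w-m,2f_l-f_j-f_k\rangle$. Hence
$$(d_{lj}-\varrho d)^2+(d_{lk}-\varrho d)^2\le(1+2\varrho^2)d^2.\tag{3}$$

**Proposition 2 (radii).**

(a) *If $\nu_i>\nu_0$, then each $k$ has $d_{ik}\le r(\nu_i)$ or $d_{ik}\ge\nu_i$.*

(b) *For all $i,k$, either $d_{ik}\ge\nu_i$ or $\nu_k\ge\nu_i-1$.*

*Proof.* A distance strictly between $r(\nu_i)$ and $\nu_i$ would contradict the minimality of $\nu_i$. This proves (a).

For (b), we may assume $\nu_i>\nu_0+1$ and $d_{ik}\le r(\nu_i)$. Every $d_{jk}$ is then either at most $2r(\nu_i)<r(\nu_i-1)$ or greater than $\nu_i-1$. So no $\nu\le\nu_i-1$ qualifies in the definition of $\nu_k$. ∎

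**Proposition 3 (Stage 1).** *Let $b=b_{i,e,c}$ and $J=\mathbb E[L(s+b)-L(s)]$.*

(a) *If $\rho_i\le400\nu_i$, then $J\le-\frac12\beta_i^2P(b\ne0)$.*

(b) *If $\rho_i>400\nu_i$, then $J\le2\,\mathbb E\big[\|\xi\|_D;\ \|\xi\|_D\ge0.99\rho_i\big]$.*

*Proof.* On $\{b\ne0\}$ we have $\mathrm{sgn}(x)(\langle s,e\rangle-c)\ge\beta_i$, so
$$L(s+b)-L(s)\le-\beta_i^2+2\beta_i\,\mathrm{sgn}(x)(\langle g,e\rangle-c).$$
The point $y^\circ$ has nearest models on both sides of the cut, and by (2) they lie within $6\nu_i$ of $f_i$. Therefore $|\langle g,e\rangle-c|\le\rho_i+6\nu_i$. Also $|t|\le\rho_i+3\nu_i$.

Given $y^\circ$ and $|x|$, the mean of $\mathrm{sgn}(x)$ is $\tanh(t|x|)$, which is at most $|t|\tau_i$ in absolute value. Since $2\cdot406^2\nu_i^2\tau_i\le\beta_i/2$, (a) follows.

In case (b), $b\ne0$ forces $\|\xi\|_D\ge\rho_i-3\nu_i-\tau_i\ge0.99\rho_i$. The increment is then at most $2\|\xi\|_D$. ∎

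**Proposition 4 (the profile).** *For $x\sim N(t,1)$ let*
$$\Psi_a(t)=\mathbb E\big[u_a(x)^2-2u_a(x)(a\,\mathrm{sgn}(x)-t)+2|u_a(x)|\big].$$
*For all sufficiently large $a$, the function $u_a$ vanishes outside $[-0.01,0.01]$, and for every $t\in\mathbb R$,*
$$\Psi_a(t)\le\min\{0,\ 2-4a|t|Q(|t|)\}.$$

*Proof.* The support lies in $|x|\le3T/a$. Put $\gamma=|t|/a$, $p=e^{-T}=a^{-1/2}$ and $w=e^{(\gamma-1)T}\ge p$. Pairing $x$ with $-x$ and substituting $z=ax$ gives $\Psi_a(t)=2a\phi(t)I$, where
$$I=\int_0^\infty\Big[\big(V^2e^{z^2/(2a^2)}-2V+2|V|/a\big)\cosh\gamma z+2\gamma V\sinh\gamma z\Big]dz .$$
On $(0,T)$ we have $2V'=V^2-2V$. On $(2T,3T)$ we have $V'=-V$ and $|V|\le2/a$. On both intervals the integrand is therefore $(2V\cosh\gamma z)'$ plus a remainder of at most
$$6a^{-1}|V|\cosh\gamma z\le12p^2e^{(\gamma-1)z}.$$
The derivative integrates to $2(w+p^2/w)/(1+p)-2$ on the first interval. On the second it integrates to at most $2w^2-2w^3+2p^2$. Summing,
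$$I\le-2(w-1)^2(w+1)-pw+\frac{2p^2}{w}+26p^2T\max(1,w^3).$$
For $1/2\le w\le2$ this is at most $-p/2+O(p^2T)$. For other $w$, the first term is at most $-\frac12\max(1,w^3)$ and the positive terms are $O(p)\max(1,w^3)$. So $I<0$ for all $t$ once $a$ is large.

It remains to prove the second bound. If $t^2\ge2\ln a$, it follows from the first, because $4a|t|Q(|t|)\le4a\phi(t)\le2$. If $t^2<2\ln a$, then $w\le2p$ and $I\le-2+O(p)$. The Mills ratio inequality $|t|Q(|t|)\le\phi(t)\big(1-\frac1{t^2+3}\big)$ then gives
$$\Psi_a(t)+4a|t|Q(|t|)\le4a\phi(t)\Big(O(p)-\frac1{2\ln a+3}\Big)\le0.\qquad∎$$

For a retained pair $\pi=\{j,k\}$, put $U_\pi=\{w:\|w-m\|_D\le d/6\}$ and $r=r(0.9d)$, so that $rd=o(1)$. A *twin* of an endpoint is a model within distance $r$ of it, the endpoint itself included. On $W_\pi$ we have $\|y-m\|_D\le0.14d$, so $W_\pi\subset U_\pi$.

**Proposition 5 (Stage 2).**

(a) *Every model nearest to a point of $U_\pi$ is a twin of $f_j$ or of $f_k$.*

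(b) *The sets $U_\pi$ are disjoint.*

(c) *$W_\pi$ contains every $y$ with $\|y-m\|_D\le0.039d$.*

(d) *The quantity $\Delta_\pi=\mathbb E[L(\hat f_{DMA})-L(\hat f^{(1)});W_\pi^0]$ is nonpositive for every $g$. If $g\in U_\pi$, then $\mathbb E[L(s)-L(f_*);W_\pi]+\Delta_\pi\le3$.*

*Proof.* (a) By Proposition 2(a), any other model is at distance at least $0.9d$ from both endpoints. This contradicts (3) with $\varrho=1/6$.

(b) Suppose $U_\pi$ meets $U_{\pi'}$, where $\pi'=\{j',k'\}$. By (a) we may label the endpoints so that $d_{jj'}\le1$. The pairs do not match, so Proposition 2(a) gives $d_{kk'}\ge0.9\max(d,d')$. Then $\|m-m'\|_D\ge(d_{kk'}-1)/2>(d+d')/6$, a contradiction.

For the remaining parts, note that replacing an endpoint by a twin changes its squared distance to any point of $U_\pi$ by at most $2rd$.

(c) Let $w=y-\langle y-m,e\rangle e$. Then $\|w-m\|_D\le0.078d$, so $w\pm e\in U_\pi$. A model nearest to $w+e$ is a twin of $f_k$, and a model nearest to $w-e$ is a twin of $f_j$. Hence $\|y^\circ-w\|\le1$, which gives $y\in W_\pi$.

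(d) Condition on $y^\circ$ with $\|y^\circ-m\|_D\le d/10$, and let $a=d/2$. Twins of the two endpoints tie at $y^\circ$, so $|\langle y^\circ-m,e\rangle|\le2r$. Since $\|\hat f^{(1)}-s\|\le1/2$, on $W_\pi$ we have almost surely
$$|\langle\hat f^{(1)}-g,e\rangle-(a\,\mathrm{sgn}(x)-t)|\le1 .$$
The conditional mean of the Stage 2 increment is thus at most $\Psi_a(t)\le0$.

If $g\in U_\pi$, then $f_*$ is also a twin of an endpoint. On $W_\pi$ this gives
$$L(s)-L(f_*)\le4a\,(-t\,\mathrm{sgn}(x))_++8rd.$$
The right side has conditional mean at most $4a|t|Q(|t|)+1$. Proposition 4 completes the proof. ∎

**Proposition 6 (Stage 3).** *Whenever Stage 3 is used, $\|h\|\ge\|y-s\|_D-2\lambda$ and*
$$L(\hat f_{DMA})-L(\hat f^{(1)})\le\varepsilon\big[Z^2-(\rho_{\hat k}-3\lambda)_+^2-(1-\varepsilon)\|h\|^2\big].$$

*Proof.* Write $\xi=c_1+\zeta$ and $y-\hat f^{(1)}=c_2+h$, where $c_1,c_2$ are the projections onto $K$. The first claim follows from $\|c_2\|_D\le\lambda$ and $\|\hat f^{(1)}-s\|\le1/2$.

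Let $v=h-\zeta$, so that $g-\hat f^{(1)}=c_2-c_1+v$. Then $\|v\|\ge\rho_{\hat k}-3\lambda$. The projection property gives $\langle h,c_2-c_1\rangle\ge0$. So the increment is at most
$$\varepsilon^2\|h\|^2-2\varepsilon\langle h,v\rangle=\varepsilon\big[\|\zeta\|^2-\|v\|^2-(1-\varepsilon)\|h\|^2\big].\qquad∎$$

Let $\Delta_1,\Delta_2,\Delta_3$ be the expected increments of $L$ in the three stages, so that
$$\mathbb EL(\hat f_{DMA})-\mathbb EL(s)=\Delta_1+\Delta_2+\Delta_3 .$$
There are at most $M^4$ triples. By convexity, $\Delta_1$ is at most $M^{-4}$ times the sum of the quantities $J$ of Proposition 3. Also $\Delta_2=\sum_\pi\Delta_\pi\le0$.

Finally, let $G$ be the event that $\xi\in K$ and Stage 3 is used. If $\xi\in K$ and $y\in W_\pi$, then $g\in U_\pi$, and this holds for at most one $\pi$. Each $W^0_\pi$ has probability at most $0.01$. Therefore $P(G)\ge0.98$.

### A.1 Proof of Theorem 1: Domination

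Fix $g$. Choose $i$ with $P(G,\ \hat k=i)\ge1/(2M)$, and put $\nu=\nu_i$. Applying (2) at a point of this event gives
$$\rho_k\ge d_{ik}/2-\lambda\quad\text{for all }k.\tag{4}$$
Call $k$ *far* if $d_{ik}\ge\nu$, and *near* otherwise. Near indices satisfy $\nu_k\ge\nu-1$ by Proposition 2(b). Let $\bar\rho$ be the minimum of $\rho_k$ over far indices, with $\bar\rho=\infty$ if there are none. By (4), $\bar\rho\ge\nu/2-\lambda$.

**Costs.** By Propositions 3 and 6, the positive contributions to $\Delta_1+\Delta_3$ total at most $H_1+H_2+H_3+H_4$, where
$$\begin{aligned}
H_1&=2\,\mathbb E[\|\xi\|_D;\ \|\xi\|_D\ge0.99\min(\bar\rho,\nu)] &&\text{(Stage 1)},\\
H_2&=\mathbb E[Z^2;\ Z\ge\bar\rho-3\lambda]&&(\hat k\text{ far}),\\
H_3&=\mathbb E[Z^2;\ Z\ge0.50097(\nu-1)]&&(\hat k\text{ near},\ y\text{ open}),\\
H_4&=e^{-0.1252(\nu-1)^2}\,\mathbb E[Z^2;\ Z\ge\min_k\rho_k-3\lambda]&&(\hat k\text{ near},\ y\text{ closed}).
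\end{aligned}$$
It suffices to exhibit a single negative contribution of larger size.

**A gain from Stage 1.** Suppose $\rho_i\le2\nu$. Suppose also that some $j$ with $d_{ij}\ge r(\nu)$ satisfies
$$d_{ij}/2-\langle g-f_i,e\rangle\le\ell,\qquad e=(f_j-f_i)/d_{ij},\quad0\le\ell\le0.6\nu .$$
We claim that some triple contributes at most
$$-\exp\big(-\ell^2/2-3\kappa\nu^2-o(\nu^2)\big)\tag{5}$$
to the bound on $\Delta_1$.

Take $y$ in $G\cap\{\hat k=i\}$. Put $\ell'=\ell+\lambda+1\le0.7\nu$ and $y'=y+\ell'e$, and let $f'$ be a model nearest to $y'$. Since $f_i$ is nearest to $y$,
$$-2\ell'\langle f'-f_i,e\rangle\le\|y'-f'\|^2-\|y'-f_i\|^2\le\|y'-f_j\|^2-\|y'-f_i\|^2\le-2d_{ij}.$$
Thus $\langle f'-f_i,e\rangle\ge r(\nu)/\nu=2M\beta_i$. So the cut of some triple $(i,e,c)$ separates $f_i$ from $f'$. For this cut $y^\circ$ lies on the segment $[y,y']$, and hence
$$\|y^\circ-f_i\|_D\le3\nu,\qquad|t|\le\ell'+\lambda .$$
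There are fewer than $M$ choices of $c$. For one of them, these two conditions on $y^\circ$ hold with probability at least $1/(2M^2)$. Conditioning on $y^\circ$,
$$P(b_{i,e,c}\ne0)\ge M^{-2}\tau_i\,\phi(\ell'+\lambda+1).$$
Since $\beta_i^2\tau_i=e^{-3\kappa\nu^2-o(\nu^2)}$, Proposition 3(a) gives (5).

**Case 1: $\bar\rho<0.6\nu$.** By (1), $H_1+\dots+H_4\le e^{-0.12\nu^2}$. Take a far $j$ with $\rho_j<0.6\nu$. By (4), $d_{ij}\le1.3\nu$, so $\rho_i\le2\nu$. Moreover
$$d_{ij}/2-\langle g-f_i,e\rangle\le\rho_j-d_{ij}/2\le0.1\nu.$$
So (5) gives a gain of at least $e^{-0.006\nu^2}$, which exceeds the costs.

In the remaining cases $\bar\rho\ge0.6\nu$, and (1) gives $H_1+H_2+H_3\le e^{-0.1254\nu^2}$.

**Case 2: $\bar\rho\ge0.6\nu$ and $\rho_i\le10^{-4}\nu$.** Here $H_4\le e^{-(0.1252-o(1))\nu^2}$. By the definition of $\nu_i$, some $j$ has $r(\nu)\le d_{ij}\le\nu$. Apply (5) with $\ell=0.5001\nu$. The gain is at least $e^{-0.1251\nu^2}$, which exceeds the costs.

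**Case 3: $\bar\rho\ge0.6\nu$ and $\rho_i>10^{-4}\nu$.** Combining (4) with $\rho_k\ge\rho_i-d_{ik}$ gives, for all $k$,
$$\rho_k\ge(\rho_i-2\lambda)/3\ge3\lambda+3\cdot10^{-5}\nu .$$
Hence $H_4\le\exp(-(0.1252+4\cdot10^{-10})\nu^2)$. On $G\cap\{\hat k=i\}$ we have $Z=0$ and $\varepsilon\ge e^{-0.1252\nu^2}$. By Proposition 6, Stage 3 gains at least $e^{-0.1252\nu^2}/(2M)$ on this event, which again exceeds the costs.

In every case $\Delta_1+\Delta_2+\Delta_3<0$. ∎

### A.2 Proof of Theorem 1: Regret

In this part $C$ denotes constants that may depend on $B$. Let $S=L(s)-L(f_*)\ge0$, $A=\|s-f_*\|$ and $N=\lambda+Z$. Because $s$ is nearest to $y$, we have $S\le2\langle\xi,s-f_*\rangle$. By (2) at the point $g$, we have $\rho_{\hat k}\ge A/2$. Therefore
$$S\le2AN,\qquad\|y-s\|_D\ge A/2-N,\qquad\|h\|\ge A/2-3N,\tag{6}$$
the last whenever Stage 3 is used.

Put $\Gamma=\mathbb E[\|h\|^2;\ y\text{ open}]$. Propositions 3 and 6 give $\Delta_1\le C\lambda$ and $\Delta_3\le2-2\kappa\Gamma$. Since $\mathbb EN^2\le C\ln M$, it suffices to prove
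$$\mathbb ES+\Delta_2\le C\,\mathbb EN^2+2\kappa\Gamma.\tag{7}$$
We cover the sample space by four events.

*(i) $y\in W_\pi$ for some $\pi$.* If $g\notin U_\pi$, then $N\ge d/40$ on $W_\pi$. Since $\|y-s\|_D\le d$ there, (6) gives $S\le CN^2$. At most one $\pi$ has $g\in U_\pi$, and Proposition 5(d) applies to it. The contribution of this event to $\mathbb ES$, plus $\Delta_2$, is thus at most $C\,\mathbb EN^2$.

*(ii) $y$ is open.* By (6), $S\le4N\|h\|+12N^2\le\kappa\|h\|^2+CN^2$.

*(iii) $A\le\max(N/\kappa,3\nu_0)$.* By (6), $S\le CN^2$.

*(iv) The remaining set $\Omega$.* We must show that $\mathbb E[S;\Omega]\le\kappa\Gamma$. We may assume that $\Omega$ is nonempty. Choose $y_0\in\Omega$ at which $A$ is largest. Let $f_k$ be the model selected at $y_0$, and put
$$d=\|f_k-f_*\|,\qquad m=(f_k+f_*)/2,\qquad e=(f_*-f_k)/d.$$
Then $\mathbb E[S;\Omega]\le2d\,\mathbb EN\le4d\lambda$. Since $d>3B\lambda$, it is enough to show $\Gamma\ge0.02d^2$.

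The point $y_0$ is closed and has $N\le\kappa d$. By (6), $d/2-3\kappa d\le\|h\|<0.501\nu_k$ at $y_0$. So $\nu_k\ge0.99d>\nu_0$, and then $\nu_k\le d$ by Proposition 2(a).

We can thus write $y_0-f_k=c_2+w$ with $c_2\in K$ and $\|w\|\le\|h\|+1/2\le0.5011d$. Since $\langle g-f_k,e\rangle\ge d/2$, we also have $\langle w,e\rangle\ge d/2-2\kappa d$. It follows that $\|w-de/2\|^2\le0.00113d^2$, and so
$$\|y_0-m\|_D\le0.034d,\qquad\|g-m\|_D\le0.035d .$$
Let $\nu_*$ be the radius of $f_*$. If $\nu_*\ge0.9d$, then $f_k$ and $f_*$ form a critical pair, which matches a retained pair $\pi$. Proposition 5(c) then gives $y_0\in W_\pi$, contrary to $y_0\in\Omega$. Hence $\nu_*<0.9d$.

Now consider the event $G\cap\{\langle\xi,e\rangle\ge1\}$. It has probability at least $Q(1)-0.02>0.1$. We show that $y$ is open on it.

On this event $\|y-m\|_D\le0.04d$ and $\|y-f_*\|^2\le\|y-f_k\|^2-2d$. So no model within $r(\nu_k)$ of $f_k$ is selected. By Proposition 2(a), the selected model $f_l$ has $d_{lk}\ge0.99d$. Then (3) with $\varrho=0.04$ gives $\|f_l-f_*\|\le0.36d$. By Proposition 2(b),
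$$\nu_l\le\max(0.36d,\ \nu_*+1)\le0.9d+1.$$

On the other hand, $L(f_k)-L(f_l)\le L(f_k)-L(f_*)\le2\kappa d^2$, by (6) at $y_0$. Hence
$$\rho_l\ge\frac{\langle g-f_l,f_k-f_l\rangle}{d_{lk}}\ge\frac{d_{lk}}2-\frac{\kappa d^2}{d_{lk}}\ge0.494d .$$
Therefore $\|h\|\ge\rho_l-3\lambda\ge0.49d\ge0.501\nu_l$, and $y$ is open. This gives $\Gamma\ge0.1(0.49d)^2\ge0.02d^2$.

Adding the four contributions proves (7). ∎

### A.3 Proof of Theorem 2

In the next three proofs we translate so that $f_1=-ae$ and $f_2=ae$ for a unit vector $e$, and we write $x=\langle y,e\rangle$. At $g=\pm te$ with $t\ge0$, selection has expected regret $4atQ(t)$.

For targets on this line, we may project $\hat f$ onto the line and average over the orthogonal noise without increasing its risk. So assume that $\hat f$ is a real function of $x$.

Fix $t>0$. Put weight $1/\phi(a)$ on each of the targets $\pm a$, and weight $1/\phi(t)$ on each of $\pm t$. The marginal density is
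$$q(x)=2e^{-x^2/2}(\cosh ax+\cosh tx).$$
The posterior mean $\mu$ is odd and satisfies
$$(a-\mu(x))\,q(x)=2e^{-x^2/2}(ae^{-ax}+a\cosh tx-t\sinh tx).$$
No estimator improves on the weighted risk of selection by more than $2\int_0^\infty(a-\mu)^2q\,dx$. Substitute $z=ax$ and let $a\to\infty$. For $a\ge4t$ the integrand is dominated by $16e^{-z/2}$, so
$$\frac2a\int_0^\infty(a-\mu)^2q\,dx\ \longrightarrow\ 2\int_0^\infty\frac{4(1+e^{-z})^2}{2\cosh z+2}\,dz=8 .$$

The weighted regret of selection is $8a\,[1+tQ(t)/\phi(t)]+o(a)$. By hypothesis, the targets $\pm t$ contribute at most $o(a)$ to the weighted regret of $\hat f$. Hence the sum of the risks of $\hat f$ at $f_1$ and $f_2$ is at least
$$8a\phi(a)\,[tQ(t)/\phi(t)-o(1)].$$
For selection this sum is $8a\phi(a)(1+o(1))$. Letting $t\to\infty$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $u=a-\mathrm{sgn}(x)\langle\hat f,e\rangle\in[0,2a]$, and let $\bar u(x)$ be its average over the orthogonal noise. At $g=te$,
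$$L(\hat f)-L(s)=u^2-2au+2tu\,\mathrm{sgn}(x).$$
The sum of the risk differences at $te$ and $-te$ is therefore at least
$$4\phi(t)\int_{\mathbb R}\bar u(x)\,[t\sinh(t|x|)-a\cosh(tx)]\,e^{-x^2/2}dx .$$
For $t\ge a$ the bracket is at least $-a$. For each $x\ne0$ it tends to infinity with $t$. Since $\bar u>0$ on a set of positive measure, Fatou's lemma shows that the integral is positive for large $t$. ∎

### A.5 Proof of Theorem 4

Let $t=z/2$ and $E=\{\|\hat f-f_1\|>t\}$. At $g=te$, the regret outside $E$ is at least $a^2-(a-t)^2>at$. So $E$ has probability at least $1-\delta=Q(-z)$ at this target.

The target $f_1$ is at distance $a+t$ from $te$. By the Neyman–Pearson lemma, the probability of $E$ at $g=f_1$ is at least
$$Q(a+t-z)=Q(a-t)\ge e^{at-t^2/2}Q(a)\ge e^{az/4}Q(a).$$
The risk of $\hat f$ at $f_1$ is at least $t^2$ times this probability, while the risk of selection is $4a^2Q(a)$. ∎

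### A.6 Proof of Proposition 1

Let $\lambda'=\sqrt{2\ln(M^2/\delta)}$. With probability at least $1-\delta$ we have $\|\xi\|_D\le\lambda'$, so that $g$ lies in the set onto which we project. Then $L(\tilde f)\le L(s)-X^2$, where $X=\|\tilde f-s\|$.

With $A=\|s-f_*\|$, the argument for (6) gives $L(s)-L(f_*)\le2A\lambda'$ and $X\ge A/2-2\lambda'$. Hence
$$L(\tilde f)-L(f_*)\le8\lambda'^2+4\lambda'X-X^2\le12\lambda'^2.\qquad∎$$
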